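# Sharp Guarantees for the Kronecker Fast Johnson–Lindenstrauss Transform Using a Fourth Moment and Entropy Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik and Becker [arXiv:1911.08424] gave an embedding dimension at which the Kronecker fast Johnson–Lindenstrauss transform (KFJLT) of order $P$ preserves distances between Kronecker vectors. We determine the necessary and sufficient dimension up to a factor $C^P$, jointly in the distortion, the failure probability, the number of points and all the mode sizes. The upper bound holds for arbitrary vectors, and the lower bound uses only Kronecker vectors. For fixed $P$ and small distortion, we also find the best leading constant in a bound that does not involve the mode sizes.

## 1 Introduction

Johnson and Lindenstrauss [JL84] showed that $N$ points in Euclidean space can be mapped into $O(\varepsilon^{-2}\log N)$ dimensions while changing squared distances by a factor of at most $1\pm\varepsilon$. We use the randomized form of this property.

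**Definition 1.1 (Johnson–Lindenstrauss transform).** A random matrix $\mathbf M$ is a $\mathrm{JLT}(\varepsilon,\delta,N)$ on a set $\mathcal Z$ if, for every $\mathcal X\subseteq\mathcal Z$ with $N$ elements, the following has probability at least $1-\delta$:
$$(\forall \mathbf x,\mathbf y\in\mathcal X)\qquad (1-\varepsilon)\|\mathbf x-\mathbf y\|_2^2\le\|\mathbf M\mathbf x-\mathbf M\mathbf y\|_2^2\le(1+\varepsilon)\|\mathbf x-\mathbf y\|_2^2 .$$

Tensor decompositions and polynomial kernels call for transforms that act quickly on the set $\mathcal Y$ of Kronecker vectors $\mathbf x^{(1)}\otimes\cdots\otimes\mathbf x^{(P)}$, where $\mathbf x^{(p)}\in\mathbb R^{I_p}$. The KFJLT of Battaglino et al. [BBK18] mixes each factor with a randomized Hadamard transform and then samples $J$ of the $\tilde I=I_1\cdots I_P$ coordinates. The main theorem of Malik and Becker [MB19] says that it is a $\mathrm{JLT}(\varepsilon,\delta,N)$ on $\mathcal Y$ when
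$$J>\frac{16}{3}\,4^P\varepsilon^{-2}\ln\Big(\frac{4N^2(P+1)}{\delta}\Big)\prod_{p=1}^P\ln\Big(\frac{4I_pN^2(P+1)}{\delta}\Big).\tag{1}$$

In this paper, we find how large $J$ has to be. For $N\ge2$ and $\varepsilon,\delta\in(0,1)$, put
$$L=\ln\frac{N^2}{\delta},\qquad k=\max\Big\{2,\Big\lceil\frac{L}{P+1}\Big\rceil\Big\},\qquad K=\prod_{p=1}^P\min\{k,I_p\},$$
$$\Gamma=\min\Big\{k,\ \ln\frac1\delta+\ln K\cdot\ln\frac{2\tilde I}{K}\Big\}.$$
Theorem 4.2 shows that $C^P\varepsilon^{-2}K\Gamma$ rows suffice on all of $\mathbb R^{\tilde I}$. It also shows that $c^P\varepsilon^{-2}K\Gamma$ rows are necessary on $\mathcal Y$, whenever $\delta\le1/3$ and $\varepsilon$ is below an absolute constant.

Theorem 4.3 shows that, for fixed $P$, as $\varepsilon\to0$ and $L\to\infty$,
$$J=(2\kappa^P+o(1))\,\varepsilon^{-2}\Big(\frac{L}{P+1}\Big)^{P+1}$$
rows suffice for all mode sizes, and that no smaller constant does. Here
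$$\kappa=\max_{0<\theta\le1}\frac{\theta^4}{h(\theta)}\approx1.452,\qquad h(\theta)=\frac{1+\theta}2\ln(1+\theta)+\frac{1-\theta}2\ln(1-\theta).$$

The proof of (1) controls the largest entry of the mixed vector. We control its fourth moment, which governs the variance of the sampling step and whose upper tail can be bounded sharply.

## 2 Other Related Work

For $P=1$, the KFJLT is the subsampled variant of the transform of Ailon and Chazelle [AC09]. For general $P$, Jin et al. [JKW19] proved a bound with leading factor $\varepsilon^{-2}L^{2P-1}$. Two other bounds are the closest to ours. Ahle and Knudsen [AK19, Theorem 3] (see also [AKK+20]) showed that
$$J\ge C^P\varepsilon^{-2}L\,\big(L+\ln(1/\varepsilon)\big)^P\tag{2}$$
suffices. Bamberger et al. [BKW21, Corollary 2.4] showed that, for fixed $P$ and a sampling failure probability that is not too small, it suffices to take $J$ of order
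$$\varepsilon^{-2}L^P\log^2(2/\varepsilon)\log^2(L/\varepsilon)\log\tilde I .\tag{3}$$
They also gave a lower bound of order $(\log N)^P$ for fixed $P$.

The bound (3) extends an argument of Krahmer and Ward [KW11] and uses the restricted isometry estimate of Haviv and Regev [HR15]. Burstein et al. [BIK26] recently improved that estimate to $O(\varepsilon^{-5}s\log(2s/\varepsilon)\log(2en/s))$ rows for sparsity $s$ in dimension $n$. They remark that $\varepsilon^{-5}$ can be replaced by $\varepsilon^{-2}\log(2/\varepsilon)$.

Indicator vectors of subspaces over $\mathbb F_2$ are standard hard inputs for Hadamard sampling [Tro11, BLL+19, BKW21], and our lower bounds start from them. For sketches other than the KFJLT, see [BM26] on Khatri–Rao matrices with independent rows and [SX26] on several rounds of mixing.

## 3 Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. For a random variable, $\|X\|_{L_r}=(\mathbb E|X|^r)^{1/r}$. We take $I_p=2^{n_p}\ge2$ and index mode $p$ by $\mathbb F_2^{n_p}$.

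**Definition 3.1 (KFJLT).** Let $\mathbf H^{(p)}_{ti}=I_p^{-1/2}(-1)^{t\cdot i}$. Let $\mathbf D^{(p)}=\operatorname{diag}(\boldsymbol\xi^{(p)})$, where the $\boldsymbol\xi^{(p)}$ are independent Rademacher vectors. Set $\mathbf H=\bigotimes_p\mathbf H^{(p)}$, $\mathbf D=\bigotimes_p\mathbf D^{(p)}$ and $\boldsymbol\Phi=\mathbf H\mathbf D$. Let $t_1,\dots,t_J$ be independent uniform indices, independent of $\mathbf D$, and let $\mathbf S$ have rows $(\tilde I/J)^{1/2}\mathbf e_{t_j}^\top$. The KFJLT is $\mathbf S\boldsymbol\Phi$.

This is the map analyzed in [MB19]. Let $\mathbf a_t\in\{\pm1\}^{\tilde I}$ be row $t$ of $\tilde I^{1/2}\mathbf H$, and write $f_{\mathbf x}(t)=\langle\mathbf a_t,\mathbf D\mathbf x\rangle$. For a uniform index $t$,
$$\mathbb E_tf_{\mathbf x}^2=\|\mathbf x\|_2^2,\qquad\|\mathbf S\boldsymbol\Phi\mathbf x\|_2^2=\frac1J\sum_{j=1}^Jf_{\mathbf x}(t_j)^2 .$$
For a function $g$ of the signs and of $t$, define $\|g\|_{q,r}=\big(\mathbb E_\xi(\mathbb E_t|g|^q)^{r/q}\big)^{1/r}$.

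The first lemma collects known inequalities.

**Lemma 3.2.** Let $\boldsymbol\zeta$ be a Rademacher vector and let $r\ge2$.

(a) (Khintchine; Hanson–Wright [RV13].) We have $\|\langle\boldsymbol\zeta,\mathbf x\rangle\|_{L_r}\le\sqrt r\|\mathbf x\|_2$, and $\mathbb E\langle\boldsymbol\zeta,\mathbf x\rangle^{r}\le(r-1)!!\,\|\mathbf x\|_2^{r}$ for even $r$. For square $\mathbf G$,
$$\|\boldsymbol\zeta^\top\mathbf G\boldsymbol\zeta-\operatorname{tr}\mathbf G\|_{L_r}\le C(\sqrt r\|\mathbf G\|_{\mathrm F}+r\|\mathbf G\|_2).$$

(b) (Contraction [LT91, Theorem 4.12].) If $\phi$ is $b$-Lipschitz and $\phi(0)=0$, then over any bounded set of vectors $\mathbf u$,
$$\mathbb E\sup_{\mathbf u}\Big|\sum_j\zeta_j\phi(u_j)\Big|\le2b\,\mathbb E\sup_{\mathbf u}|\langle\boldsymbol\zeta,\mathbf u\rangle|.$$

(c) (Sudakov minoration for signs [Tal21, Section 6.4].) If $\mathbf u_1,\dots,\mathbf u_M$ have pairwise Euclidean distances at least $a$ and entries in $[-1,1]$, then $\mathbb E\max_m\langle\boldsymbol\zeta,\mathbf u_m\rangle\ge c\min\{a\sqrt{\ln M},a^2\}$.

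(d) ([Bou02, KR05].) Let $Z=\sup_g|\sum_{j\le J}g(t_j)|$, where each $g$ is centered, $|g|\le b$ and $\mathbb Eg^2\le\sigma^2$. Then $\operatorname{Var}Z\le J\sigma^2+2b\,\mathbb EZ$. With probability at least $1-\delta$,
$$Z\le2\mathbb EZ+C\sigma\sqrt{J\ln(1/\delta)}+Cb\ln(1/\delta).$$

(e) (Kolmogorov [LT91, Lemma 8.1].) For each $\gamma>0$ there are $u_\gamma,b_\gamma>0$ with the following property. Suppose the $X_j$ are i.i.d. and centered, with variance $\sigma^2$ and $|X_j|\le b$. If $u\ge u_\gamma$ and $ub\le b_\gamma\sigma\sqrt J$, then $\mathbb P(\sum_{j\le J}X_j>u\sigma\sqrt J)\ge e^{-(1+\gamma)u^2/2}$.

(f) ([KY15].) Let $B$ be binomial with mean $\mu$ and success probability at most $1/2$. If $0<\alpha\le1/2$ and $\alpha^2\mu\ge3$, then $\mathbb P(B\le(1-\alpha)\mu)\ge e^{-9\alpha^2\mu}$.

Lemma 3.3 replaces the coherence bound in [MB19]. Ailon and Liberty [AL09] used the Hausdorff–Young inequality to control the same fourth moment. To get the sharp rate, we combine it with an entropy argument in the spirit of mean-field large deviation bounds [CD16, Aug21].

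**Lemma 3.3.** Let $P=1$ and $\|\mathbf x\|_2=1$. For all $u\ge0$,
$$\mathbb P\big((\mathbb E_tf_{\mathbf x}^4)^{1/4}>2+(\kappa u)^{1/4}\big)\le e^{-u}.$$
Consequently, $\|f_{\mathbf x}\|_{4,4k}^4\le v(k):=\big(2+(\kappa^kk!)^{1/(4k)}\big)^4$.

*Proof.* Suppose the event has probability $e^{-u'}>0$, and let $\nu$ be the law of the signs conditioned on it. The relative entropy of $\nu$ with respect to the uniform law is $u'$. Order the coordinates and put $\theta_i=\mathbb E_\nu[\xi_i\mid\xi_1,\dots,\xi_{i-1}]$. The chain rule for relative entropy gives $\mathbb E_\nu\sum_ih(\theta_i)=u'$. Write $f_{\mathbf x}=g+m$, where
$$g(t)=\sum_i\theta_ix_i(-1)^{t\cdot i},\qquad m(t)=\sum_i(\xi_i-\theta_i)x_i(-1)^{t\cdot i}.$$
By the Hausdorff–Young and Hölder inequalities,
$$(\mathbb E_tg^4)^{1/4}\le\|(\theta_ix_i)_i\|_{4/3}\le\|\boldsymbol\theta\|_4\le\Big(\kappa\sum_ih(\theta_i)\Big)^{1/4}.$$
For fixed $t$, the sum $m(t)$ is a martingale under $\nu$. Given the past, its $i$th increment lies in an interval of length $2|x_i|$. The Azuma–Hoeffding inequality gives $\nu(|m(t)|>y)\le2e^{-y^2/2}$, so $\mathbb E_\nu m(t)^4\le16$. By Jensen's inequality,
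$$2+(\kappa u)^{1/4}<\mathbb E_\nu(\mathbb E_tf_{\mathbf x}^4)^{1/4}\le2+(\kappa u')^{1/4}.$$
Hence $u'>u$, which is the tail bound. It follows that $\kappa^{-1}\big((\mathbb E_tf_{\mathbf x}^4)^{1/4}-2\big)_+^4$ has $k$th moment at most $k!$. The triangle inequality gives the second claim. ∎

The next lemma passes to $P$ modes with no loss. It is the classical tensorization by Minkowski's inequality [Bec75].

**Lemma 3.4.** Let $2\le q\le r$. Suppose that the one-mode transform of size $I_p$ satisfies $\|f_{\mathbf x}\|_{q,r}\le\alpha_p\|\mathbf x\|_2$ for all $\mathbf x\in\mathbb R^{I_p}$. Then $\|f_{\mathbf x}\|_{q,r}\le\alpha_1\cdots\alpha_P\|\mathbf x\|_2$ for all $\mathbf x\in\mathbb R^{\tilde I}$.

*Proof.* We use induction on $P$. Let $\mathbf x_i\in\mathbb R^{I_1}$ be the fibers of $\mathbf x$, indexed by modes $2,\dots,P$. Let $\mathbf y$ have entries $y_i=f_{\mathbf x_i}$, which depend on the signs and the index of mode 1. Then $f_{\mathbf x}$ is the function $f_{\mathbf y}$ formed in modes $2,\dots,P$.

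Since $r\ge q$, moving the $L_r$ norm over the signs of those modes inside the $L_q$ norm over the index of mode 1 can only increase the result. So the induction hypothesis gives $\|f_{\mathbf x}\|_{q,r}\le\alpha_2\cdots\alpha_P\big\|\|\mathbf y\|_2\big\|_{q,r}$. Finally,
$$\big\|\|\mathbf y\|_2\big\|_{q,r}^2=\Big\|\sum_iy_i^2\Big\|_{q/2,r/2}\le\sum_i\|y_i\|_{q,r}^2\le\alpha_1^2\|\mathbf x\|_2^2.\qquad∎$$

Lemma 3.5 sharpens Theorem 2.3 in [BKW21]. Its constant is only exponential in $P$, and its sparsity level adapts to the mode sizes. The proof applies the block decomposition of [KW11] to one mode at a time.

**Lemma 3.5.** Let $\mathbf M$ be a fixed matrix with $|\mathbf u^\top\mathbf M\mathbf v|\le\alpha\|\mathbf u\|_2\|\mathbf v\|_2$ for all $K$-sparse $\mathbf u,\mathbf v$. Then, for all $\mathbf x,\mathbf y\in\mathbb R^{\tilde I}$,
$$\|\mathbf x^\top\mathbf D\mathbf M\mathbf D\mathbf y\|_{L_k}\le C^P\alpha\|\mathbf x\|_2\|\mathbf y\|_2 .$$

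*Proof.* Call a vector *thin in mode $p$* if the $p$th index takes at most $k$ values on its support. Let $Q_p(\mathbf x,\mathbf y)$ be the bilinear form in the statement with the signs of all modes after $p$ set to $1$. We show by induction that $\|Q_p(\mathbf x,\mathbf y)\|_{L_k}\le\alpha_p:=C^p\alpha$ for unit vectors that are thin in all modes after $p$. For $p=0$ such vectors are $K$-sparse, so the claim holds.

Let $p\ge1$. Let $\mathbf x_i$ be the part of $\mathbf x$ whose $p$th index is $i$, and define $\mathbf y_i$ likewise. Put $w_i=(\|\mathbf x_i\|_2^2+\|\mathbf y_i\|_2^2)^{1/2}$ and discard indices with $w_i=0$. Define
$$\mathbf A_{ii'}=Q_{p-1}(\mathbf x_i/w_i,\mathbf y_{i'}/w_{i'}),\qquad\mathbf G_{ii'}=w_i\mathbf A_{ii'}w_{i'}.$$
Then $Q_p(\mathbf x,\mathbf y)=\boldsymbol\xi^\top\mathbf G\boldsymbol\xi$, where $\boldsymbol\xi=\boldsymbol\xi^{(p)}$ is independent of $\mathbf G$.

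Sort the indices by decreasing $w_i$ and split them into blocks $T_1,T_2,\dots$ of size $k$, the last possibly smaller. Put $\omega_1=\|\mathbf w_{T_1}\|_2$. For $l\ge2$, put $\omega_l=\sqrt k\|\mathbf w_{T_l}\|_\infty\le\|\mathbf w_{T_{l-1}}\|_2$. Then $\sum_l\omega_l^2\le4$.

Let $b_{lm}=\|\mathbf A_{T_lT_m}\|_2$. For fixed unit vectors $\mathbf u,\mathbf v$, the number $\mathbf u^\top\mathbf A_{T_lT_m}\mathbf v$ is the value of $Q_{p-1}$ at two vectors of norm at most $1$ that are thin in modes $p,\dots,P$. Taking $1/4$-nets of size at most $9^k$ for $\mathbf u$ and $\mathbf v$ gives $\|b_{lm}\|_{L_k}\le2\cdot81\,\alpha_{p-1}$.

Put $Y=(\sum_{l,m}\omega_l^2\omega_m^2b_{lm}^2)^{1/2}$ and condition on $\mathbf G$. The form $\boldsymbol\xi^\top\mathbf G\boldsymbol\xi$ has three kinds of terms.

- The block $T_1\times T_1$ contributes at most $\omega_1^2b_{11}$ in absolute value.
- Given $\boldsymbol\xi_{T_1}$, the blocks $T_1\times T_m$ with $m\ge2$ form a Rademacher sum whose coefficients have norm at most $Y/\sqrt k$. The same holds for the blocks $T_m\times T_1$.
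- For $l,m\ge2$, the block $\mathbf G_{T_lT_m}$ has rank at most $k$ and norm at most $\omega_l\omega_mb_{lm}/k$. Together these blocks have spectral norm at most $Y/k$, Frobenius norm at most $Y/\sqrt k$, and trace at most $\sum_{l\ge2}\omega_l^2b_{ll}$ in absolute value.

By Lemma 3.2(a), the conditional $L_k$ norm is at most $\sum_l\omega_l^2b_{ll}+CY$. The triangle inequalities in $L_k$ and $L_{k/2}$ bound the $L_k$ norm of this expression by an absolute multiple of $\alpha_{p-1}$. ∎

To apply Lemma 3.5, we need a variant of the estimate in [BIK26] with an arbitrary failure probability and quadratic dependence on the inverse distortion. The main idea, a single potential that pays for corrections at all amplitude levels, is theirs. We implement it with the $q$-norm perceptron [GLS01].

**Lemma 3.6.** Let $n=\tilde I$, $1\le s\le n$ and $\alpha\in(0,1)$. Let $\Delta$ be the supremum of $\big|\|\mathbf S\mathbf H\mathbf x\|_2^2-1\big|$ over $s$-sparse unit vectors. If
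$$J\ge C\alpha^{-2}s\big(\ln(2s)\ln(2n/s)+\ln(1/\delta)\big),$$
then $\Delta\le\alpha$ with probability at least $1-\delta$.

*Proof.* Throughout, $\mathbf x$ ranges over $s$-sparse unit vectors. Put $y_j=\langle\mathbf a_{t_j},\mathbf x\rangle$, so that $|y_j|\le\sqrt s$. Let $q=2+\ln(n/s)$, let $q'$ be its conjugate exponent, and put $W=qs(n/s)^{2/q}$. Then $\|\mathbf x\|_{q'}\le s^{1/2-1/q}$ and $s\le W\le Cs\ln(2n/s)$. For fixed samples and $U=J(1+\Delta)$, we will show that
$$\mathbb E_\zeta\sup_{\mathbf x}\Big|\sum_j\zeta_jy_j^2\Big|\le C\sqrt{UW\ln(2s)}.\tag{4}$$
Symmetrization then gives $\mathbb E\Delta\le C\sqrt{(1+\mathbb E\Delta)W\ln(2s)/J}$, so $\mathbb E\Delta\le\alpha/4$. Lemma 3.2(d) with $b=\sigma^2=s$ finishes the proof.

*Levels.* Let $\tau$ range over the powers of two in $[1,\sqrt s]$, and put $\phi_\tau(y)=\min\{y^2,100\tau^2\}-\min\{y^2,25\tau^2\}$. Then
$$y_j^2=\min\{y_j^2,25\}+\sum_\tau\phi_\tau(y_j).$$
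For $A\subseteq\{1,\dots,J\}$, the Hölder and Khintchine inequalities give $\mathbb E_\zeta\sup_{\mathbf x}|\sum_{j\in A}\zeta_jy_j|\le\sqrt{W|A|}$. By contraction, the terms $\min\{y_j^2,25\}$ contribute at most $C\sqrt{WJ}$ to (4).

The function $\phi_\tau$ is $20\tau$-Lipschitz and bounded by $75\tau^2$. Contraction and the bounded differences inequality therefore give
$$\sup_{\mathbf x}\Big|\sum_{j\in A}\zeta_j\phi_\tau(y_j)\Big|\le C\tau\sqrt{|A|}\,\big(\sqrt W+\tau G_\tau(A)\big),\tag{5}$$
where $G_\tau(A)\ge0$ is a function of $\boldsymbol\zeta$ with $\mathbb E_\zeta e^{G_\tau(A)^2}\le2$.

*Locating the large values.* Fix $\mathbf x$. Let $\Psi(\mathbf w)=\frac12\|\mathbf w\|_q^2$ and $\eta_i=16^{-i}/s$. We perform independent runs $i=0,1,\dots$, ending with the first $i$ for which $\eta_iJ<1$.

Run $i$ starts at $\mathbf w=0$ and visits the levels in decreasing order. At level $\tau$, put $\gamma=2^{-i}\tau$ and call $j$ *bad* if $|\langle\mathbf a_{t_j},\mathbf x-\nabla\Psi(\mathbf w)\rangle|>\gamma$. While more than $\eta_iJ$ indices are bad, choose a bad $j$ uniformly at random and let $\sigma$ be the sign of this inner product. Record the symbol $(j,\sigma)$ and add $\sigma\gamma\,\mathbf a_{t_j}/(qn^{2/q})$ to $\mathbf w$. When the loop ends, record a stop symbol and set
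$$A_{\tau,i}=\{j:|\langle\mathbf a_{t_j},\nabla\Psi(\mathbf w)\rangle|>(5-3\cdot2^{-i})\tau\},\qquad A'_{\tau,i}=A_{\tau,i}\setminus\bigcup_{i'<i}A_{\tau,i'}.$$

We use the smoothness inequality $\Psi(\mathbf w+\mathbf d)\le\Psi(\mathbf w)+\langle\nabla\Psi(\mathbf w),\mathbf d\rangle+\frac q2\|\mathbf d\|_q^2$. It shows that each update raises $\langle\mathbf w,\mathbf x\rangle-\Psi(\mathbf w)$ by at least $\gamma^2/(2qn^{2/q})$. This potential starts at $0$ and never exceeds $\frac12\|\mathbf x\|_{q'}^2$. So the sum of $\gamma^2$ over the updates of a run is at most $W$.

Let $m_{\tau,i}$ count the symbols recorded in runs $0,\dots,i$ at levels $\ge\tau$. Summing geometric series gives
$$\sum_\tau\tau^2m_{\tau,i}\le\frac43\sum_{i'\le i}\Big(4^{i'}W+\frac43s\Big)\le C4^iW.\tag{6}$$

The last run ends each level with no bad index. Hence, for each $\tau$, the disjoint sets $A'_{\tau,i}$ cover $\{j:|y_j|>5\tau\}$, and $\phi_\tau(y_j)=0$ outside this set.

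Suppose $j\in A_{\tau,i}$ is not bad when level $\tau$ of run $i$ ends. Then $|y_j|>(5-4\cdot2^{-i})\tau$. If $i\ge1$ and $j$ is also not bad at the corresponding point of run $i-1$, then $j\in A_{\tau,i-1}$. Thus $|A'_{\tau,0}|\le|\{j:|y_j|>\tau\}|+J/s$, and $|A'_{\tau,i}|\le2\eta_{i-1}J$ for $i\ge1$. Since $\sum_jy_j^2\le U$, we get
$$\sum_\tau\tau^2|A'_{\tau,i}|\le C16^{-i}U.\tag{7}$$

*The cost of the records.* The $m_{\tau,i}$ symbols determine $A'_{\tau,i}$ without knowledge of $\mathbf x$. Let $\pi_{\tau,i}$ be the law of a string of independent symbols, continued until it has the required number of stops. Under this law, each symbol is a stop with probability $1/2$ and is otherwise a uniform pair $(j,\sigma)$.

The likelihood ratio of our record against $\pi_{\tau,i}$ is at most $(4/\eta_i)^{m_{\tau,i}}$. The Gibbs variational inequality gives
$$\mathbb E_{\rm runs}G_\tau(A'_{\tau,i})^2\le\ln(4/\eta_i)\,\mathbb E_{\rm runs}m_{\tau,i}+\Xi_{\tau,i},\qquad\Xi_{\tau,i}=\ln\mathbb E_{\pi_{\tau,i}}e^{G_\tau(A'_{\tau,i})^2}.$$
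Here $\Xi_{\tau,i}\ge0$ does not depend on $\mathbf x$, and $\mathbb E_\zeta\Xi_{\tau,i}\le\ln2$.

Apply (5) to every $A'_{\tau,i}$, use Cauchy–Schwarz in $\tau$ with (7), and average over the runs using (6). This gives
$$\Big|\sum_{\tau,j}\zeta_j\phi_\tau(y_j)\Big|\le C\sqrt U\sum_i4^{-i}\Big((i+1)4^iW\ln(2s)+\sum_\tau\tau^2\Xi_{\tau,i}\Big)^{1/2}.$$
The right side does not depend on $\mathbf x$. Its expectation over $\boldsymbol\zeta$ is at most $C\sqrt{UW\ln(2s)}\sum_i2^{-i}\sqrt{i+1}$, which proves (4). ∎

The last lemma is used for the lower bounds.

**Lemma 3.7.** There are absolute constants $\varepsilon_0,c,M_0>0$ with the following property. Let $E_1,\dots,E_M$ be sets of indices, each of probability $1/R\le1/2$. Suppose their pairwise symmetric differences have probability at least $1/R$. Put $B_m=|\{j:t_j\in E_m\}|$ and $\mu=J/R$, and let $\varepsilon\le\varepsilon_0$.

(i) $\mathbb P(|B_1-\mu|>\varepsilon\mu)\ge\exp(-27-36\varepsilon^2\mu)$.

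(ii) If $M\ge M_0$ and $\varepsilon^2\mu\le c\ln M$, then $\mathbb P(\max_m|B_m-\mu|>\varepsilon\mu)>1/3$.

*Proof.* (i) Take $\varepsilon_0\le1/4$. If $\mu<12$, then $\mathbb P(B_1=0)\ge4^{-\mu}\ge e^{-27}$. Otherwise use Lemma 3.2(f) with $\alpha=\max\{2\varepsilon,\sqrt{3/\mu}\}$.

(ii) Let $\mu_0$ be a large constant, and suppose first that $\mu\ge\mu_0$. Put $M'=\min\{M,\lfloor e^{\mu/16}\rfloor\}$ and $Z=\max_{m\le M'}|B_m-\mu|$. By the Chernoff bound, a given symmetric difference contains fewer than $\mu/2$ samples with probability at most $e^{-\mu/8}$. So with probability at least $1/2$, the vectors $\mathbf u_m=(1_{E_m}(t_j))_j$ with $m\le M'$ have pairwise distances at least $\sqrt{\mu/2}$.

Symmetrization and Lemma 3.2(c) give, for an absolute $c_1>0$,
$$\mathbb EZ\ge\tfrac12\,\mathbb E\max_{m\le M'}\langle\boldsymbol\zeta,\mathbf u_m\rangle\ge c_1\min\{\sqrt{\mu\ln M},\mu\}.$$
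By Lemma 3.2(d), $\operatorname{Var}Z\le\mu+2\mathbb EZ$. For large $\mu_0$ and $M_0$, Chebyshev's inequality gives $\mathbb P(Z>\mathbb EZ/2)\ge1/2$. For small $\varepsilon_0$ and $c$, we have $\mathbb EZ/2\ge\varepsilon\mu$.

Now let $\mu<\mu_0$, and take $\varepsilon_0<1/(2\mu_0)$. At most one integer $l$ satisfies $|l-\mu|\le\varepsilon\mu$, and it is positive. If $l<J$, Stirling's formula gives $\mathbb P(B_1=l)\le\sqrt{J/(2\pi l(J-l))}\le\pi^{-1/2}<2/3$. If $l\ge J$, the probability is at most $1/2$. ∎

## 4 Main Results

We begin with an explicit sufficient condition. Put $\rho=e\,((2k)!)^{1/(2k)}/(2k)$. By Stirling's formula, $\rho\le2$ and $v(k)\le Ck$. Moreover, $\rho\to1$ and $e\,v(k)/k\to\kappa$ as $k\to\infty$.

**Theorem 4.1.** For each $p$, let $(v_p,\beta_p)$ be either $(v(k),2k+2)$ or $(I_p,I_p)$. Put $V=\prod_pv_p$ and $\Lambda=\prod_p\beta_p$. If
$$J\ge2\rho^2k\,e^PV\varepsilon^{-2}+\tfrac43\rho k\,e^{P/2}\Lambda\,\varepsilon^{-1},\tag{8}$$
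then $\mathbf S\boldsymbol\Phi$ is a $\mathrm{JLT}(\varepsilon,\delta,N)$ on $\mathbb R^{\tilde I}$.

*Proof.* Fix a unit vector $\mathbf x$, and write $f=f_{\mathbf x}$ and $r=2k$. We first show that
$$\|f\|_{2b,2r}^{2b}\le V\Lambda^{b-2}\qquad(b=2,\dots,r).\tag{9}$$
By Lemma 3.4, it is enough to treat one mode. The choice $(I_p,I_p)$ is valid because $f^2\le I_p$ and $\mathbb E_tf^2=1$.

For the other choice, put $\lambda=(b-2)/(2k-2)$, so that $2b=4(1-\lambda)+4k\lambda$. Hölder's inequality, Lemma 3.3 and Lemma 3.2(a) give
$$\|f\|_{2b,4k}^{2b}\le\big(\|f\|_{4,4k}^4\big)^{1-\lambda}\big(\|f\|_{4k,4k}^{4k}\big)^\lambda\le v(k)\Big(\frac{(4k-1)!!}{v(k)}\Big)^\lambda .$$
Since $v(k)\ge3$, the last fraction is at most $5\cdot7\cdots(4k-1)\le(2k+2)^{2k-2}$. This proves (9).

Let $X_j=f(t_j)^2-1$. Given the signs, these variables are independent and centered. For $y\ge0$ and $b\ge2$ we have $|y-1|^b\le y^b+1-y$, so $\mathbb E_t|X_j|^b\le\mathbb E_tf^{2b}$.

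Expand $(\sum_jX_j)^r$ and group the terms according to which indices coincide. Only partitions $\mathcal P$ of $\{1,\dots,r\}$ without singletons contribute. Hence
$$\mathbb E\Big(\sum_jX_j\Big)^r\le\sum_{\mathcal P}J^{|\mathcal P|}\,\mathbb E_\xi\prod_{T\in\mathcal P}\mathbb E_tf^{2|T|}\le\sum_{\mathcal P}\prod_{T\in\mathcal P}JV\Lambda^{|T|-2}.$$
The second step uses Hölder's inequality with exponents $r/|T|$, followed by (9).

By the exponential formula, the last sum is $r!$ times the coefficient of $z^r$ in $\exp(JV\sum_{b\ge2}\Lambda^{b-2}z^b/b!)$. All coefficients are nonnegative, and $b!\ge2\cdot3^{b-2}$. So for $0<z<3/\Lambda$, the sum is at most
$$r!\,z^{-r}\exp\Big(\frac{JVz^2}{2(1-\Lambda z/3)}\Big).$$
Choose $1/z=\sqrt{JV/r}+\Lambda/3$, which makes the exponent at most $r/2$. For $Z=\|\mathbf S\boldsymbol\Phi\mathbf x\|_2^2-1$, we obtain
$$e^{(P+1)/2}\|Z\|_{L_{2k}}\le\rho\,e^{P/2}\Big(\sqrt{\frac{2kV}J}+\frac{2k\Lambda}{3J}\Big)\le\varepsilon .$$
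The last inequality follows from (8), since $J\ge a/\varepsilon^2+2a'/\varepsilon$ implies $\sqrt{a/J}+a'/J\le\varepsilon$.

Markov's inequality now gives $\mathbb P(|Z|>\varepsilon)\le e^{-(P+1)k}\le\delta/N^2$. A union bound over the normalized differences completes the proof. ∎

The device of using a moment of order $L/P$, at the price of a factor exponential in $P$, is anticipated by a remark in [AK19] about sketches with independent rows.

We can now determine the embedding dimension.

**Theorem 4.2.** There are absolute constants $C,c,\varepsilon_0>0$ such that the following statements hold for all $P\ge1$, all $N\ge2$ and all powers of two $I_1,\dots,I_P\ge2$.

(a) If $\varepsilon,\delta\in(0,1)$ and $J\ge C^P\varepsilon^{-2}K\Gamma$, then $\mathbf S\boldsymbol\Phi$ is a $\mathrm{JLT}(\varepsilon,\delta,N)$ on $\mathbb R^{\tilde I}$.

(b) If $\varepsilon\le\varepsilon_0$, $\delta\le1/3$ and $\mathbf S\boldsymbol\Phi$ is a $\mathrm{JLT}(\varepsilon,\delta,N)$ on $\mathcal Y$, then $J\ge c^P\varepsilon^{-2}K\Gamma$.

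*Proof of (a).* Suppose first that $\Gamma=k$. In Theorem 4.1, choose $(I_p,I_p)$ exactly when $I_p\le k$. Then $V,\Lambda\le C^PK$, and the claim follows.

Otherwise, let $C_1\ge1$ be the constant in Lemma 3.5. Put $\alpha=\varepsilon e^{-P-1}C_1^{-P}$ and $s=\min\{2K,\tilde I\}$. Since $K\ge2$, we have $\ln(2s)\ln(2\tilde I/s)\le3\ln K\ln(2\tilde I/K)$. By Lemma 3.6, with probability at least $1-\delta/2$, every $s\times s$ principal submatrix of
$$\mathbf M=(\mathbf S\mathbf H)^\top\mathbf S\mathbf H-\mathrm{Id}$$
has norm at most $\alpha$. On this event, $\mathbf M$ satisfies the hypothesis of Lemma 3.5.

For a unit vector $\mathbf x$, we have $\mathbf x^\top\mathbf D\mathbf M\mathbf D\mathbf x=\|\mathbf S\boldsymbol\Phi\mathbf x\|_2^2-1$. By Markov's inequality, this exceeds $\varepsilon$ in absolute value with conditional probability at most $e^{-(P+1)k}\le\delta/N^2$. There are at most $N^2/2$ differences, so the total failure probability is at most $\delta$.

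*Proof of (b).* Since $0\in\mathcal Y$, the transform preserves the squared norms of any $N-1$ or fewer Kronecker vectors within $1\pm\varepsilon$, with probability at least $1-\delta$.

*A first bound.* Let $\mathbf x^{(1)}$ have two nonzero entries, both equal to $1/\sqrt2$, and let the other factors be coordinate vectors. Then $\|\mathbf S\boldsymbol\Phi\mathbf x\|_2^2=2B/J$, where $B$ is binomial with parameters $J$ and $1/2$. Each value of $B$ has probability at most $\min\{1/2,J^{-1/2}\}$. So an interval of length $\varepsilon J$ has probability at most $\max\{1/2,2\varepsilon\sqrt J\}$. It follows that
$$J\ge\varepsilon^{-2}/9.\tag{10}$$

*A reduction.* Assume that $I_1$ is the largest mode size. Put
$$k_1=\min\{k,I_1\},\qquad T=\ln k_1\cdot\ln(2I_1/k_1),\qquad\Gamma'=\min\{k,\ln(1/\delta)+T\}.$$
Since $K\le k_1^P$ and $2\tilde I/K\le(2I_1/k_1)^P$, we have $\Gamma\le P^2\Gamma'$. It therefore suffices to prove (b) with $\Gamma'$ in place of $\Gamma$.

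Let $C_0$ be a large absolute constant. If $\Gamma'\le C_0$, then $k_1$ is bounded, so $K\Gamma'\le C^P$ and (10) suffices. Assume from now on that $\Gamma'>C_0$. Then $C_0<k\le2L/(P+1)\le L$.

*Test vectors.* Let $s_p$ be the largest power of two not exceeding $\min\{k/16,I_p\}$. Then
$$s_p\ge2,\qquad\sum_ps_p\le L/8,\qquad\prod_ps_p\ge32^{-P}K.$$
Choose subspaces $\mathcal V_p\subseteq\mathbb F_2^{n_p}$ of size $s_p$, and put $R=\prod_p|\mathcal V_p|$ and $\mu=J/R$. Consider the family of Kronecker vectors whose $p$th factor has entries $\pm|\mathcal V_p|^{-1/2}$ on $\mathcal V_p$ and vanishes elsewhere. It has at most $e^{L/8}$ members.

Say that a member *matches* if every $\mathbf D^{(p)}\mathbf x^{(p)}$ is nonnegative. Some member always matches, and a fixed member does so with probability at least $e^{-L/8}$. For a matching member,
$$f_{\mathbf x}^2=R\cdot1_E,\qquad E=\mathcal V_1^\perp\times\cdots\times\mathcal V_P^\perp .$$
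The set $E$ has probability $1/R$, and $\|\mathbf S\boldsymbol\Phi\mathbf x\|_2^2=|\{j:t_j\in E\}|/\mu$. We show that $\varepsilon^2\mu\ge c\Gamma'$ in each of three cases.

*Case 1: $\ln(1/\delta)\ge L/2$.* Test one fixed member. The signs and the samples are independent, so Lemma 3.7(i) gives
$$e^{-L/2}\ge\delta\ge\exp(-L/8-27-36\varepsilon^2\mu).$$
Thus $\varepsilon^2\mu\ge cL\ge c\Gamma'$.

In the remaining cases $N>e^{L/4}$, so $N-1\ge e^{3L/16}$. We may therefore test up to $e^{L/16}$ complete families at once.

*Case 2: $\Gamma'/2\le\ln(1/\delta)<L/2$.* Test one complete family. Lemma 3.7(i) gives $36\varepsilon^2\mu\ge\ln(1/\delta)-27\ge\Gamma'/4$.

*Case 3: $\ln(1/\delta)<\Gamma'/2$.* Here $T\ge\Gamma'/2$, and in particular $n_1\ge2$. We now let $\mathcal V_1$ range over subspaces of dimension $d=\min\{\log_2s_1,n_1-1\}$. This reduces $R$ by a factor of at most $2$, and we update $\mu=J/R$ accordingly. We have
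$$d\ge\max\{1,\log_2k_1-6\}\ge\tfrac17\log_2k_1,$$
$$n_1-d\ge\max\{1,\log_2(I_1/k_1)\}\ge\tfrac12\log_2(2I_1/k_1).$$
Counting graphs of linear maps shows that there are at least $2^{d(n_1-d)}\ge e^{T/10}$ such subspaces.

Choose $M=\lfloor e^{\Gamma'/20}\rfloor\le e^{L/16}$ of them, and test all the corresponding families. The resulting sets $E$ are distinct subspaces of equal size, so any two share at most half of their elements. Since $\delta\le1/3$, Lemma 3.7(ii) forces $\varepsilon^2\mu>c\ln M$. Thus $\varepsilon^2\mu\ge c\Gamma'$.

In every case $J=R\mu$ and $R\ge32^{-P}K/2$, which proves (b). ∎

The next theorem shows that the leading constant in Theorem 4.1 cannot be lowered. Let $\theta_*$ be a maximizer in the definition of $\kappa$. Numerically, $\theta_*\approx0.99$.

**Theorem 4.3.** Fix $P\ge1$ and $\eta\in(0,1)$, and put
$$J_*=2\kappa^P\varepsilon^{-2}\Big(\frac L{P+1}\Big)^{P+1}.$$
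There are $\varepsilon_1,L_1>0$, depending only on $P$ and $\eta$, such that the following statements hold for $\varepsilon\le\varepsilon_1$ and $L\ge L_1$.

(a) If $J\ge(1+\eta)J_*$, then $\mathbf S\boldsymbol\Phi$ is a $\mathrm{JLT}(\varepsilon,\delta,N)$ on $\mathbb R^{\tilde I}$, whatever the mode sizes are.

(b) Suppose that $N=2$ and $L=(P+1)h(\theta_*)s$, where $s\le\min_pI_p$ is a power of two. If $J\le(1-\eta)J_*$, then $\mathbf S\boldsymbol\Phi$ is not a $\mathrm{JLT}(\varepsilon,\delta,N)$ on $\mathcal Y$.

*Proof.* (a) Use $(v(k),2k+2)$ in every mode of Theorem 4.1. As $L\to\infty$, the first term in (8) is $(1+o(1))J_*$. The second term is at most $C^P\varepsilon J_*$.

(b) Put $\lambda=L/(P+1)=h(\theta_*)s$. Asymptotic notation refers to $s\to\infty$ and is uniform in $\varepsilon$ and $J$. Suppose that the transform is a JLT. For large $s$, we have $k=\lceil\lambda\rceil\le s$ and $\ln(1/\delta)=L-\ln4\ge k$. Hence $K=k^P$ and $\Gamma=k$, and Theorem 4.2(b) gives
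$$J\ge c^P\varepsilon^{-2}\lambda^{P+1}.\tag{11}$$

Choose subspaces $\mathcal V_p$ of size $s$ and set $\mathbf x=\bigotimes_ps^{-1/2}1_{\mathcal V_p}$. Let $\theta$ be a possible average of $s$ signs that is nearest to $\theta_*$. Let $\mathcal E$ be the event that $\boldsymbol\xi^{(p)}$ has average $\theta$ on $\mathcal V_p$ for every $p$. The entropy estimate for binomial coefficients gives
$$\mathbb P(\mathcal E)\ge\big(e^{-sh(\theta)}/(s+1)\big)^P=e^{-P\lambda-o(\lambda)}.$$

Fix signs in $\mathcal E$. Then $f_{\mathbf x}^2=(\theta^2s)^P$ on $\prod_p\mathcal V_p^\perp$, which has probability $s^{-P}$. So the variables $X_j=f_{\mathbf x}(t_j)^2-1$ have variance
$$\sigma^2\ge(\theta^4s)^P-1=(1-o(1))(\kappa\lambda)^P.$$
They also satisfy $|X_j|\le s^P$.

Put $u=\sqrt{(2-\eta)\lambda}$. For large $s$, the assumption $J\le(1-\eta)J_*$ implies $\varepsilon J\le u\sigma\sqrt J$. By (11), $us^P/(\sigma\sqrt J)\le C^P\varepsilon$. For small $\varepsilon_1$, Lemma 3.2(e) with $\gamma=\eta/4$ therefore shows that
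$$\mathbb P\big(\|\mathbf S\boldsymbol\Phi\mathbf x\|_2^2>1+\varepsilon\ \big|\ \mathbf D\big)\ge e^{-(1+\eta/4)(1-\eta/2)\lambda}\ge e^{-(1-\eta/4)\lambda}.$$
Hence the transform fails on $\{0,\mathbf x\}$ with probability at least $e^{-L+\eta\lambda/4-o(\lambda)}$. For large $s$ this exceeds $\delta=4e^{-L}$, a contradiction. ∎

We now compare these results with the earlier bounds. Ignoring the mode sizes, our sufficient condition simplifies to
$$J\ge C^P\varepsilon^{-2}\Big(1+\frac LP\Big)^{P+1}.\tag{12}$$
Unlike (1), this does not grow with the $I_p$ and covers all vectors. The right side of (1) is at least $\frac83(4/\kappa)^P(P+1)^{P+1}J_*$, which is about $1.4\times10^4J_*$ for $P=3$. This gain is asymptotic. The ratio $e\,v(k)/k$ converges slowly, and (8) can exceed (1) numerically for small $k$ and $P$.

Compared with (2), the bound (12) removes $\ln(1/\varepsilon)$ and replaces every factor $L$ by $1+L/P$. When $P$ is proportional to $L$, the bounds (1)–(3) are superpolynomial in $N/\delta$, while (12) is polynomial. For fixed $P$ and $\varepsilon\ge e^{-L}$, the bounds (2) and (12) have the same order. In that range, the new information is the exact constant and the lower bound.

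To compare with (3), fix $P$ and $\delta\le1/3$, and suppose that every $I_p\ge L^2$. Theorem 4.2 then shows that the required dimension has order
$$\varepsilon^{-2}L^P\min\{L,\ \log L\cdot\log\tilde I\}.$$
This is smaller than (3) by a factor of order at least $\log^2(2/\varepsilon)\log(L/\varepsilon)$. For fixed $\varepsilon$, the upper bound given by the second term of the minimum can also be obtained by combining [BKW21] with [BIK26]. Our lower bound exceeds that of [BKW21] by the factor $\varepsilon^{-2}\min\{L,\log L\log\tilde I\}$. In particular, the exponent $P+1$ in (1) and (2) is unavoidable once $\log\tilde I\ge L/\log L$.

**Remark 4.4.** If only the norms of $M$ vectors must be preserved, the proof of Theorem 4.3(a) works with $L=\ln(M/\delta)$. The constant $2\kappa^P$ is then optimal even for fixed $\delta$, provided the modes are large enough. To see this, take $L$ as in part (b) and $M=\lfloor\delta e^L\rfloor$. In each mode, choose $M$ cosets of subspaces of size $s$, with all the shifts and basis vectors linearly independent. Place one copy of the test vector on each tuple of cosets. The $M$ sketched norms are independent, and each fails with probability at least $e^{-L+\eta\lambda/4-o(\lambda)}$ at $J=\lfloor(1-\eta)J_*\rfloor$. So some norm fails with probability tending to one.

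## 5 Conclusion

The KFJLT needs $\varepsilon^{-2}K\Gamma$ rows, up to a factor exponential in its order, and Kronecker vectors already account for the worst case. When the mode sizes are unrestricted and the distortion is small, the best constant in front of $\varepsilon^{-2}L^{P+1}$ is $2\kappa^P/(P+1)^{P+1}$. In the extremal example, the exponent $L$ of the failure probability is shared equally among the $P$ sign vectors and the sampling step.

We have not determined the base of the factor $C^P$ in every regime, nor the leading constant for values of $L$ between those in Theorem 4.3(b). Our lower bounds concern the Walsh–Hadamard transform with sampling with replacement, and other mixing transforms may need fewer rows.
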